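\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{algorithm}{Algorithm}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\E}{\mathbf{E}}

\title{THE NUMBER OF BITS NEEDED TO DESCRIBE A DISCRETE DISTRIBUTION IN TOTAL VARIATION}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the worst-case number of bits needed to describe a probability distribution on $m$ letters within total variation distance $\delta$ is
\[
(m-1)\log_2\frac{(1+\delta)^2}{4\delta}+O(\log m),
\]
uniformly over all $0<\delta\leqslant1$. To the same precision, we find the covering numbers of the simplex for hockey-stick divergences and for $L_1$ distance with unnormalized centers. We also show that one bit stream can follow the total variation curve. For each fixed $\eta>0$ and all large $m$, there is a deterministic code whose prefixes come within $\eta m$ bits of the formula, simultaneously for all $\delta\geqslant\eta$. It uses $O_\eta(m)$ arithmetic operations and look-ups in non-explicit tables whose size depends only on $\eta$.
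\end{abstract}

\section{INTRODUCTION}

Compressors have long had to describe probability distributions: a two-step code sends a model before it sends the data. The same task arises when histograms are stored as image features. Gagie~\cite{Gagie} studied descriptions based on code trees. Reznik~\cite{Reznik} cast the worst-case problem as one of covering the probability simplex, considered its high-rate limit for a fixed alphabet, and proposed rounding to the lattice of types.

Later work has treated optimal rounding to types~\cite{BG,LGF}, companders and coverings for Kullback--Leibler divergence~\cite{ATP,Tang}, and ratio covers~\cite{CLMQZ}. For total variation, which is half of the $L_1$ distance, volume comparison and the covering theorem of Rogers and Zong~\cite{RZ} place the rate per letter, for a large alphabet, between
\begin{equation}
\log_2\frac1{4\delta}\qquad\text{and}\qquad\log_2\frac{(\sqrt{1+\delta}+\sqrt\delta)^2}{4\delta}. \label{eq:old}
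\end{equation}
These bounds meet only as $\delta\to0$, and the first is vacuous for $\delta\geqslant1/4$. The classical estimates of entropy numbers~\cite{Schutt} leave constant factors unspecified. To our knowledge, the exact rate has not been given for any fixed $0<\delta<1$.

In this paper we show that this rate is
\begin{equation}
\rho(\delta)=\log_2\frac{(1+\delta)^2}{4\delta}. \label{eq:rho}
\end{equation}
The total description length is $(m-1)\rho(\delta)+O(\log m)$, however $\delta$ depends on the alphabet size $m$. For example, accuracy $1/4$ costs about $0.644$ bits per letter, while the type lattice spends $2$. The hardest inputs lie on faces of the simplex, which is why a volume argument misses them.

The general principle that a worst-case rate is the Shannon rate of a least favorable source goes back to Sakrison and Berger~\cite{Sakrison,Berger}, and Donoho~\cite{Donoho} used it to compute metric entropies. Rate-distortion functions of individual sources under absolute error were found by Tan and Yao~\cite{TanYao}. Our least favorable source is built from the mixture of an atom and an exponential law that Verd\'u~\cite{Verdu} found for the exponential noise channel. What we add is the solution of the minimax problem for the simplex, with bounds that are uniform in the accuracy, and an embedded code for it.

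Section~2 sets up the problem. Section~3 proves the formula and its two-parameter extension. Section~4 gives the embedded code. Section~5 compares the result with known techniques, and Section~6 concludes.

\section{DESCRIPTION OF THE PROBLEM}

Let $\Omega_m$ be the set of probability vectors in $\mathbb R^m$, where $m\geqslant2$, and put $n=m-1$. We write $\|\cdot\|$ for the $L_1$ norm, and $z_+$, $z_-$ for the coordinatewise positive and negative parts of $z$. Then $\TV(p,q)=\frac12\|p-q\|$. The quantity of interest is
\[
d_1^*(\Omega_m,R)=\inf_{\substack{Q\subset\Omega_m\\|Q|\leqslant2^R}}\ \max_{p\in\Omega_m}\ \min_{q\in Q}\|p-q\|.
\]

It helps to control the two signs of the error separately. Define the \emph{deficit} and the \emph{excess} of a vector $y$ relative to $p$ by
\[
u(p,y)=\|(p-y)_+\|,\qquad v(p,y)=\|(y-p)_+\|.
\]
Let $M_m(a,b)$ be the least size of a set $Y\subset\mathbb R^m$ such that every $p\in\Omega_m$ has some $y\in Y$ with $u(p,y)\leqslant a$ and $v(p,y)\leqslant b$. Replacing $y$ by $y_+$ increases neither quantity, so the centers may be taken nonnegative. Their total mass can also be fixed.

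\begin{proposition}\label{prop:norm}
Let $0\leqslant a\leqslant1$, $b\geqslant0$ and $\gamma=1+b-a$. For every $y\geqslant0$ there is $y'\geqslant0$ with $\|y'\|=\gamma$ such that, for all $p\in\Omega_m$, the bounds $u(p,y)\leqslant a$, $v(p,y)\leqslant b$ imply the same bounds for $y'$.
\end{proposition}
\begin{proof}
For a nonnegative vector of mass $\gamma$ we have $v-u=b-a$, so either bound implies the other. If $\|y\|>\gamma$, scale $y$ down, which does not increase $v$. Otherwise add the missing mass to one coordinate, which does not increase $u$.
\end{proof}

In particular, $M_m(\delta,\delta)$ is the least number of distributions that cover $\Omega_m$ within total variation $\delta$. More generally, for $\gamma\geqslant1$, the covering number for the hockey-stick divergence $\sum_i(p_i-\gamma q_i)_+$ at level $\delta$ is $M_m(\delta,\delta+\gamma-1)$. Geometrically, $M_m(a,b)$ is the number of translates of $a\Omega_m-b\Omega_m$ needed to cover $\Omega_m$.

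A \emph{type} with denominator $\ell$ is a point of $\Omega_m\cap\ell^{-1}\mathbb Z^m$. Rounding the partial sums of $p$ down to multiples of $1/\ell$ gives a type within $L_1$ distance $m/\ell$ of $p$. We call this \emph{rounding to denominator $\ell$}. Below, $C$ denotes an absolute constant that may change from line to line.

\section{ACHIEVABLE PERFORMANCE LIMITS}

\subsection{The covering exponent}

Let $0\leqslant a\leqslant1$, $b\geqslant0$ and $a+b>0$. Put
\[
\gamma=1+b-a,\qquad H=\sqrt a+\sqrt{b\gamma},\qquad G=G(a,b)=\frac{(1+b)^2}{H^2}.
\]

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for all $m\geqslant2$ and all such $a,b$,
\[
m^{-C}\,G(a,b)^{m-1}\leqslant M_m(a,b)\leqslant m^{C}\,G(a,b)^{m-1}.
\]
In particular, $\log_2M_m(\delta,\delta)=(m-1)\rho(\delta)+O(\log m)$ uniformly in $0<\delta\leqslant1$.
\end{theorem}

We first record some algebra. Since $a+\gamma=1+b$,
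\[
(1+b)^2=(1+b)(a+\gamma)=H^2+(\sqrt\gamma-\sqrt{ab})^2.
\]
Also $\gamma-ab=(1-a)(1+b)\geqslant0$. Thus $G\geqslant1$ and $\sqrt{G-1}=(\sqrt\gamma-\sqrt{ab})/H$. Substitution gives
\begin{equation}
\sqrt{aG}+\sqrt{b(G-1)}=1,\qquad \sqrt{a(G-1)}+\sqrt{bG}=\sqrt\gamma. \label{eq:id}
\end{equation}
The first identity determines $G$ and will give the lower bound. For $A\geqslant a$, the Cauchy--Schwarz inequality gives $\sqrt{a(G-1)}+\sqrt{A-a}\leqslant\sqrt{AG}$. With the second identity, this yields the inequality behind the upper bound:
\begin{equation}
\sqrt\gamma+\sqrt{A-a}\leqslant\sqrt G\,(\sqrt b+\sqrt A)\qquad(A\geqslant a). \label{eq:key}
\end{equation}
Finally,
\begin{equation}
H^2\geqslant a+b(1-a)\geqslant\mu,\qquad\text{where }\mu=\min\{1,\max(a,b)\}. \label{eq:mu}
\end{equation}

If $b>m$, the single center $(1,\ldots,1)$ suffices, and \eqref{eq:id} gives $G\leqslant1+1/m$. The theorem then holds. For the rest of its proof we assume $b\leqslant m$.

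\subsection{Lower bound}

We use a random distribution that is uniform on a randomly chosen face of the simplex.

\begin{proposition}\label{prop:ball}
Let $s,t>0$. Let $X_1,\ldots,X_m$ be independent, each equal to $0$ with probability $t/(1+t)$ and otherwise exponential with mean $1$. Put $S=\sum_iX_i$. For every $y\geqslant0$,
\begin{multline*}
\Pr\Bigl\{0<S\leqslant2m,\ \frac{u(X/S,y)}s+\frac{v(X/S,y)}t\leqslant1\Bigr\}\\
\leqslant e\Bigl(1+\frac{2m\|y\|}s\Bigr)\Bigl(\frac{s+t}{1+t}\Bigr)^m.
\end{multline*}
Moreover, $\Pr\{0<S\leqslant2m\}\geqslant1/(2(1+t))$.
\end{proposition}
\begin{proof}
Let $\lambda$ be the measure on $[0,\infty)$ consisting of a unit atom at $0$ and the density $1/t$. The law of $X_i$ is $\frac t{1+t}e^{-x}\lambda(dx)$. For every $c\geqslant0$,
\begin{equation}
\int e^{-(x-c)_+/s-(c-x)_+/t}\,\lambda(dx)=e^{-c/t}+(1-e^{-c/t})+\frac st=1+\frac st. \label{eq:equal}
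\end{equation}
The atom makes the integral independent of $c$. (For $s=t$, this device is familiar from the magnitude of an interval~\cite{LM}.)

Let $\omega=s/\|y\|$, and split the event in the statement according to the integer $j\geqslant0$ with $j\omega\leqslant S<(j+1)\omega$. There are at most $1+2m\|y\|/s$ parts. If $y=0$, use one part and read $j\omega y$ as $0$. On part $j$,
\[
u(X,j\omega y)\leqslant S\,u(X/S,y)+s,\qquad v(X,j\omega y)\leqslant S\,v(X/S,y),
\]
and therefore
\[
e^{-S}\leqslant e\cdot\exp\{-u(X,j\omega y)/s-v(X,j\omega y)/t\}.
\]
Integrate this against $(\frac t{1+t})^m\lambda^{\otimes m}$, using \eqref{eq:equal} in each coordinate. Each part has probability at most $e(\frac{s+t}{1+t})^m$.

For the last claim, $\Pr\{X_1>0\}=1/(1+t)$ and $\E[S\mid X_1>0]\leqslant m$. Apply Markov's inequality.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
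Raise each of $a,b$ to $\mu/m^2$ if it is smaller than that. This does not increase $M_m(a,b)$. It increases $H$ by at most $(1+\sqrt2)\sqrt\mu/m\leqslant3H/m$, by \eqref{eq:mu}, so it decreases $G^n$ by at most a factor $e^6$. We may thus assume $a,b>0$ and $b/a\leqslant m^3$. We may also assume $G\geqslant1+1/m$, since otherwise $G^n\leqslant e$.

Choose
\[
s=\sqrt{a/G}\leqslant1,\qquad t=\sqrt{b/(G-1)}\leqslant m.
\]
By \eqref{eq:id}, both $a/s+b/t$ and $Gs+(G-1)t$ equal $1$. The latter fact says that $(1+t)/(s+t)=G$. A nonnegative center that serves any $p$ has $\|y\|\leqslant1+b$. Proposition~\ref{prop:ball} and the union bound now give
\[
M_m(a,b)\geqslant\frac{s\,G^m}{6e\,m(1+t)(1+b)}.
\]
Since $H\leqslant\sqrt{1+b}\,(\sqrt a+\sqrt b)$, we have
\[
sG=\sqrt{aG}\geqslant\frac{\sqrt a}{\sqrt a+\sqrt b}\geqslant\frac1{1+m^{3/2}}.
\]
Hence $M_m(a,b)\geqslant m^{-C}G^{m-1}$.
\end{proof}

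For $a=b=\delta<1$ we have $t=2\delta/(1-\delta)$, so the random face uses about a fraction $(1-\delta)/(1+\delta)$ of the letters. For fixed $\delta$, the event $0<S\leqslant2m$ fails with exponentially small probability. At any fixed rate below $\rho(\delta)$, every codebook therefore covers this source with exponentially small probability. Shared randomness, or a fixed permitted failure probability below $1$, cannot lower the rate.

\subsection{Upper bound}

Our centers are positive parts of random vectors that may have many negative coordinates. Allowing negative coordinates costs bits, but clipping them reduces the error. Inequality \eqref{eq:key} balances the two effects.

For $z\in\mathbb R^m$ and $P,N>0$, put
\[
\phi(z)=\sqrt{\|z_+\|}+\sqrt{\|z_-\|},\qquad
B(P,N)=\{z:\|z_+\|\leqslant P,\ \|z_-\|\leqslant N\}.
\]
Summing over orthants,
\begin{equation}
\vol B(P,N)=\frac1{m!}\sum_{i=0}^m\binom mi^2P^iN^{m-i}\leqslant\frac{(\sqrt P+\sqrt N)^{2m}}{m!}. \label{eq:vol}
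\end{equation}
Let $\xi,\xi'\in\mathbb R^m$ have independent exponential coordinates with mean $1$, and put $W(\alpha,\beta)=\beta\xi-\alpha\xi'$. For $\alpha,\beta>0$ its density at $w$ is
\begin{equation}
\frac{e^{-\|w_+\|/\beta-\|w_-\|/\alpha}}{(\alpha+\beta)^m}
\leqslant\frac{e^{-\phi(w)^2/(\alpha+\beta)}}{(\alpha+\beta)^m}
\leqslant\frac{m!}{\phi(w)^{2m}}. \label{eq:dens}
\end{equation}
Here we used Cauchy--Schwarz and $e^x\geqslant x^m/m!$.

Set $\tau=m^{-6}$. Define a random center $Y$ as follows. Choose $P$ and $N$ independently and uniformly among the multiples of $\tau$ in $(0,2m^2]$. Choose $Z$ uniformly in $B(P,N)$, and put $Y=Z_+$.

\begin{proposition}\label{prop:hit}
Suppose that $m$ exceeds a suitable absolute constant, $0\leqslant a\leqslant1$, $0\leqslant b\leqslant m$, and $\max(a,b)\geqslant m^{-2}$. For every $p\in\Omega_m$,
\[
\Pr\{u(p,Y)\leqslant a+\tau,\ v(p,Y)\leqslant b+\tau\}\geqslant m^{-C}G^{-m}.
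\]
\end{proposition}
\begin{proof}
Let $\mathcal E$ be the event
\[
\xi_1,\xi_2'\geqslant2,\qquad\xi_1',\xi_2\leqslant1,\qquad\|\xi\|+\|\xi'\|\leqslant1000m.
\]
Its probability is at least $e^{-4}(1-e^{-1})^2-1/500>1/200$. On $\mathcal E$, for all $\alpha,\beta\geqslant0$, the vector $W=W(\alpha,\beta)$ satisfies
\begin{equation}
\alpha+\beta\leqslant W_1-W_2\leqslant\|W\|. \label{eq:size}
\end{equation}

\emph{Step 1: fitting the noise to $p$.} Fix an outcome in $\mathcal E$. For $\alpha\geqslant0$, let $\beta(\alpha)$ be the unique solution of $\|W_+\|=b$ if $b>0$, and let $\beta(\alpha)=0$ if $b=0$. This function is continuous, because $\|W_+\|$ is jointly continuous and is strictly increasing in $\beta$ wherever it is positive. Along the curve $(\alpha,\beta(\alpha))$ put
\[
A=\|W_-\|,\qquad D=\sum_i\min\{p_i,(W_i)_-\}.
\]
Both are continuous and vanish at $\alpha=0$, and $A\to\infty$ by \eqref{eq:size}. Stop at the first $\alpha$ for which $D=a$ or $A=m^2$. Call the resulting vector $W^\circ$, and put $z^\circ=p+W^\circ$. Then
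\[
u(p,z^\circ_+)=D\leqslant a,\quad v(p,z^\circ_+)=b,\quad\|z^\circ_+\|=1+b-D,\quad\|z^\circ_-\|=A-D.
\]
If $D=a$, then $A\geqslant a$, and \eqref{eq:key} gives $\phi(z^\circ)\leqslant\sqrt G\,\phi(W^\circ)$. If $A=m^2$, then $\phi(z^\circ)\leqslant1+\phi(W^\circ)$ and $\phi(W^\circ)\geqslant m$. In both cases
\begin{equation}
\phi(z^\circ)\leqslant(1+1/m)\sqrt G\,\phi(W^\circ),\qquad\phi(W^\circ)\geqslant1/m. \label{eq:fit}
\end{equation}
Also $\alpha+\beta\leqslant m^2+m$, by \eqref{eq:size}.

\emph{Step 2: rounding the parameters.} Round $\alpha$ and $\beta$ up to positive multiples of $\tau/(1000m)$. The new vector $W$ satisfies $\|W-W^\circ\|\leqslant\tau$. Put $z=p+W$, and round $\|z_+\|$ and $\|z_-\|$ up to positive multiples $P$ and $N$ of $\tau$. Then $P,N\leqslant2m^2$, and
\[
\sqrt P+\sqrt N\leqslant\phi(z^\circ)+3m^{-3},\qquad\phi(W)\geqslant\phi(W^\circ)-2m^{-3}.
\]
By \eqref{eq:fit}, for large $m$ the point $z$ belongs to the set $\Sigma(P,N)$ of all $z\in B(P,N)$ satisfying
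\begin{gather*}
u(p,z_+)\leqslant a+\tau,\qquad v(p,z_+)\leqslant b+\tau,\\
\sqrt P+\sqrt N\leqslant(1+2/m)\sqrt G\,\phi(z-p).
\end{gather*}

\emph{Step 3: from probability to volume.} There are at most $m^C$ rounded quadruples $(\alpha,\beta,P,N)$, and every outcome in $\mathcal E$ is served by one of them. So for some fixed quadruple,
\[
\Pr\{p+W(\alpha,\beta)\in\Sigma(P,N)\}\geqslant m^{-C}.
\]
By \eqref{eq:dens} and \eqref{eq:vol}, the density of $p+W(\alpha,\beta)$ on $\Sigma(P,N)$ is at most
\[
\frac{e^4G^m\,m!}{(\sqrt P+\sqrt N)^{2m}}\leqslant\frac{e^4G^m}{\vol B(P,N)}.
\]
Thus $\Sigma(P,N)$ fills at least a fraction $m^{-C}G^{-m}$ of $B(P,N)$. The definition of $Y$ selects this pair $(P,N)$ with probability at least $m^{-C}$.
\end{proof}

For very small $a$ and $b$ we use two classical facts. First, a convex body $T\subset\mathbb R^n$ can be covered by at most $Cn\log(n+1)\vol(T-K)/\vol K$ translates of a convex body $K$~\cite{RZ}. Second, in dimension $n$~\cite{RS},
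\begin{equation}
\frac{\vol(a\Omega_m-b\Omega_m)}{\vol\Omega_m}=\sum_{i=0}^n\binom ni^2a^ib^{n-i}. \label{eq:rs}
\end{equation}
This sum lies between $(\sqrt a+\sqrt b)^{2n}/m$ and $(\sqrt a+\sqrt b)^{2n}$. These facts also give \eqref{eq:old}.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
First suppose $\max(a,b)\leqslant2m^{-2}$. Take $T=\Omega_m$ and $K=a\Omega_m-b\Omega_m$, so that $T-K=(1+b)\Omega_m-a\Omega_m$. Then
\[
M_m(a,b)\leqslant m^C\biggl(\frac{\sqrt{1+b}+\sqrt a}{\sqrt a+\sqrt b}\biggr)^{2n}\leqslant e^4m^CG^n,
\]
because $\sqrt{1+b}+\sqrt a\leqslant1+2/m$ and $G\geqslant(\sqrt a+\sqrt b)^{-2}$.

Now suppose $\max(a,b)>2m^{-2}$. For bounded $m$, monotonicity and the first case show that $M_m(a,b)$ is bounded. So let $m$ be large. Obtain $(a_1,b_1)$ from $(a,b)$ by multiplying the larger entry by $1-1/m$, choosing $b$ in case of a tie. This multiplies $H$ by at least $1-1/m$ and does not increase $1+b$. Hence $G(a_1,b_1)^m\leqslant16\,G^m$.

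There are at most $(m^7+1)^m$ types with denominator $m^7$, and every $p$ is within $L_1$ distance $\tau$ of one. Apply Proposition~\ref{prop:hit} with $(a_1,b_1)$ to each type. By the union bound, a list of $m^CG^m$ independent copies of $Y$ serves all types with positive probability. Such a list gives every $p\in\Omega_m$ a center with deficit at most $a_1+2\tau$ and excess at most $b_1+2\tau$.

It remains to remove the tolerances. We use the inequality
\[
\sum_i(x_i-c)_+\leqslant\Bigl(\sum_i(x_i)_+-c\Bigr)_+\qquad(c\geqslant0).
\]
If $b$ was reduced, add $2\tau$ to every coordinate of every center. The deficit becomes at most $a$, and the excess at most $b_1+2(m+1)\tau\leqslant b$. If $a$ was reduced, subtract $2\tau$ instead and argue symmetrically.

Thus $M_m(a,b)\leqslant m^CG^m$. By \eqref{eq:mu}, $G\leqslant m^2(1+m)^2$, so one factor $G$ can be absorbed into $m^C$.
\end{proof}

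\subsection{Consequences}

The inverse function of $\rho$ is $\delta^*(r)=(2^{r/2}-\sqrt{2^r-1})^2$.

\begin{corollary}
As $m\to\infty$, uniformly over all $R\geqslant0$,
\[
d_1^*(\Omega_m,R)=2\,\delta^*\Bigl(\frac R{m-1}\Bigr)\Bigl(1+O\bigl(\sqrt{m^{-1}\log m}\bigr)\Bigr).
\]
\end{corollary}
\begin{proof}
Let $r=R/n$ and $\zeta=C\log_2m/n$. By Theorem~\ref{thm:main}, $d_1^*/2$ lies between $\delta^*(r+\zeta)$ and $\delta^*((r-\zeta)_+)$. The function $-\ln\delta^*(r)=2\operatorname{arcosh}2^{r/2}$ is increasing, concave, and zero at $0$. Its increment over an interval of length $\zeta$ is therefore at most its value at $\zeta$, which is $O(\sqrt\zeta)$.
\end{proof}

If the centers need not be distributions, the exponent changes.

\begin{corollary}
Uniformly in $0<\varepsilon\leqslant1$, the least number of $L_1$ balls of radius $\varepsilon$, centered anywhere in $\mathbb R^m$, that cover $\Omega_m$ is within a factor $m^C$ of $\bigl(\frac{1+\varepsilon}{2\varepsilon}\bigr)^{m-1}$.
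\end{corollary}
\begin{proof}
For the upper bound take $a=\varepsilon(1+\varepsilon)/2$ and $b=\varepsilon(1-\varepsilon)/2$. Then $a+b=\varepsilon$, and $G=(1+\varepsilon)/(2\varepsilon)$ solves the first equation in \eqref{eq:id}. For the lower bound we may assume $y\geqslant0$ and $\|y\|\leqslant2$. Proposition~\ref{prop:ball} with $s=t=\varepsilon$ shows that at least $\varepsilon G^m/(20em)\geqslant G^{m-1}/(40em)$ balls are needed.
\end{proof}

Theorem~\ref{thm:main} can also be read geometrically. For example, up to polynomial factors, covering an $n$-dimensional simplex $T$ takes $(9/8)^n$ translates of $\frac12(T-T)$.

\section{AN EMBEDDED ALGORITHM FOR CODING OF DISTRIBUTIONS}

A code is \emph{embedded} if the encoder writes one string, which the decoder may truncate to the rate it can afford. For a general source this requirement costs rate~\cite{EC}. We show that it costs asymptotically nothing in our worst-case problem, for accuracies bounded away from zero.

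\subsection{Algorithm design}

\subsubsection{A code for one block}

The construction uses the Markov criterion for successive refinement and the decomposition of Laplace noise, as in Equitz and Cover~\cite{EC}. Codewords are selected by rejection sampling, a standard device in channel simulation (cf.~\cite{HJMR}). The point to be proved is that one chain of channels stays below the curve $\rho$ for an arbitrary input.

\begin{proposition}\label{prop:tree}
Fix $1>\delta_1>\cdots>\delta_J>0$ and $\theta>0$. For all large $k$, one can assign a binary string to each $p\in\Omega_k$ so that, for every $j$, its first
\[
n_j=\lfloor k(\rho(\delta_j)+\theta)\rfloor
\]
bits determine some $q_j\in\Omega_k$ with $\TV(p,q_j)\leqslant\delta_j+\theta$. The string depends only on the rounding of $p$ to denominator $\lceil k^{3/2}\rceil$.
\end{proposition}
\begin{proof}
Information is measured in nats in this proof, and all error terms are uniform in $p$.

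Replace $p$ by its rounding, at a cost $O(k^{-1/2})$ in distance. The unordered numerators form an integer partition of $\lceil k^{3/2}\rceil$. An integer $\ell$ has $e^{O(\sqrt\ell)}$ partitions, so this partition can be sent in $o(k)$ bits. Put $x=kp$, and let $X$ be a uniformly chosen coordinate of $x$. Then $X\geqslant0$, $\E X=1$, and the decoder knows the law of $X$.

\emph{Step 1: the channels.} Let $W=\beta\xi-\alpha\xi'$ now be scalar and independent of $X$. For $\alpha>0$, let $\beta(\alpha)>0$ be the unique solution of
\[
\E(X+W)_+=1.
\]
The left side is continuous, nonincreasing in $\alpha$, and strictly increasing and unbounded in $\beta$. It is below $1$ at $\beta=0$. So $\beta(\alpha)$ exists and is continuous and nondecreasing. Since $(X+W)_+-X=W_+-\min(X,W_-)$, we have
\[
d(\alpha):=\E W_+=\frac{\beta^2}{\alpha+\beta}=\E\min(X,W_-)\leqslant\min(1,\alpha).
\]
In particular $\beta\leqslant1+\sqrt\alpha$.

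Let $\alpha_j$ be the largest $\alpha\in(0,k^{1/4}]$ with $d(\alpha)\leqslant\delta_j$. Then either $d(\alpha_j)=\delta_j$ or $\alpha_j=k^{1/4}$. Let $W_j$ be the corresponding noise, and put $Z_j=X+W_j$.

Both $\alpha_j$ and $\beta(\alpha_j)$ are nonincreasing in $j$. If $c\geqslant c'$, an exponential variable of mean $c$ has the law of a sum of two independent variables. The first is exponential with mean $c'$. The second is $0$ with probability $c'/c$ and otherwise exponential with mean $c$. This follows by comparing Laplace transforms. We may therefore construct each $W_j$ from $W_{j+1}$ by adding independent noise, obtaining a Markov chain
\[
X\to Z_J\to\cdots\to Z_1.
\]

\emph{Step 2: their rates.} Comparison with a two-sided exponential density bounds the differential entropy of a random variable $V$ by
\[
h(V)\leqslant1+2\ln\bigl(\sqrt{\E V_+}+\sqrt{\E V_-}\bigr),
\]
with equality for $V=W_j$. Put $d=d(\alpha_j)$ and $A=\E(W_j)_-$. Then $\E(Z_j)_+=1$ and $\E(Z_j)_-=A-d$, so
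\[
I_j:=I(X;Z_j)=h(Z_j)-h(W_j)\leqslant2\ln\frac{1+\sqrt{A-d}}{\sqrt d+\sqrt A}.
\]
If $d=\delta_j$, then \eqref{eq:key} bounds this by $\rho(\delta_j)\ln2$. Otherwise $A=\alpha_j^2/(\alpha_j+\beta(\alpha_j))\geqslant k^{1/4}/3$, and the bound is $o(1)$. In both cases
\begin{equation}
I_j\leqslant\rho(\delta_j)\ln2+o(1). \label{eq:info}
\end{equation}
By data processing, $I_1\leqslant\cdots\leqslant I_J$. Put $I_0=0$.

\emph{Step 3: typical outputs.} Apply the chain independently to the $k$ coordinates of $x$. Let $\mathsf P_x$ be the law of the resulting vectors $z_1,\ldots,z_J\in\mathbb R^k$. Let $\mathsf Q$ be their law when the input coordinates are instead independent copies of $X$.

Write $f_j$ and $g_j$ for the densities of $W_j$ and $Z_j$. The transition from $z_j$ to $(z_1,\ldots,z_{j-1})$ is the same under both laws. Hence the log-likelihood ratio of $(z_1,\ldots,z_j)$ is
\[
\iota_j=\sum_{i=1}^k\ln\frac{f_j(z_{ji}-x_i)}{g_j(z_{ji})},\qquad\iota_0=0.
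\]
Under $\mathsf P_x$ it has mean $kI_j$ and independent summands. Each summand is at most $\ln k$, since $g_j(z)=k^{-1}\sum_if_j(z-x_i)$. By Markov's inequality, it is below $-c$ with probability at most $e^{-c}$. So the variance of $\iota_j$ is at most $k(\ln^2k+2)$.

The quantities $u(x,(z_j)_+)$ and $v(x,(z_j)_+)$ are also sums of independent terms. Each has mean $k\,d(\alpha_j)$ and variance at most $k\,\E W_j^2=O(k^{3/2})$. Put $\sigma=k^{4/5}$, and call $z_j$ \emph{good} if
\[
|\iota_j-kI_j|\leqslant\sigma,\qquad u(x,(z_j)_+),\ v(x,(z_j)_+)\leqslant k\delta_j+\sigma.
\]
By Chebyshev's inequality, for large $k$ all $J$ vectors are good with $\mathsf P_x$-probability at least $1/2$.

\emph{Step 4: the tree.} Let $L_j=\exp\{k(I_j-I_{j-1})+2\sigma\}$, and let $K_j$ be the power of two in $[L_j,2L_j)$. Build a random tree in which every node of depth $j-1$ has $K_j$ children. Their labels $z_j$ are drawn independently from the conditional law under $\mathsf Q$, given the labels on the path. The law of the tree depends only on the law of $X$.

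Starting from the root, scan the children in order and move to the first accepted one. Reject a child that is not good. Accept a good child with probability $e^{\iota_j-\iota_{j-1}}/L_j$, which is at most $1$ along a good path.

A single trial succeeds with some probability $\pi\leqslant1/L_j$. The subprobability law of the selected label is the conditional law under $\mathsf P_x$, restricted to good labels and multiplied by
\[
\frac1{L_j}\sum_{i=0}^{K_j-1}(1-\pi)^i\geqslant1-(1-1/L_j)^{K_j}\geqslant\frac12.
\]
The tree therefore contains a good path of length $J$ with probability at least $2^{-J-1}$. At most $k!$ vectors $x$ share one partition. By the union bound, there is a fixed list of $O(2^Jk\log k)$ trees containing a good path for each of them.

The code sends the partition, the number of a suitable tree, and the child indices in order, followed by zeros as padding. By \eqref{eq:info}, the length through stage $j$ is at most $k\rho(\delta_j)+o(k)\leqslant n_j$. The decoder normalizes $(z_j)_+/k$ to mass $1$ as in Proposition~\ref{prop:norm}. The resulting error is at most $\delta_j+o(1)$.
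\end{proof}

\subsubsection{The complete code}

Fix $0<\eta<1$. Choose $\theta\leqslant\eta/6$, with $1/\theta$ an integer, such that $\rho$ varies by at most $\eta/2$ on every subinterval of $[\eta/2,1]$ of length at most $3\theta$. Put $\delta_j=1-j\theta$ for $1\leqslant j\leqslant J=1/\theta-1$. Fix $k$ so large that Proposition~\ref{prop:tree} applies and $1+1/\theta\leqslant\theta k$. Store the block encoder and its decoders as finite tables.

\begin{algorithm}\label{alg}
Given $p\in\Omega_m$:
\begin{enumerate}
\item Pad $p$ with zeros and split it into $g=\lceil m/k\rceil$ blocks of length $k$. Compute the block masses $w_1,\ldots,w_g$ and the conditional distributions $p^{(1)},\ldots,p^{(g)}$, using the uniform distribution for a block of mass zero.
\item Round $w$ to a type $\hat w$ with denominator $g/\theta$. Send its numerators in unary, each followed by a separator.
\item Look up the string of each $p^{(i)}$. Send the first $n_J$ bits of the $g$ strings, interleaved bit by bit.
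\end{enumerate}
To decode a prefix, find the largest $j$ for which $n_j$ bits of every block have arrived. Decode each block at stage $j$ and multiply it by $\hat w_i$. Move any mass on padding letters to the first letter. If no stage is complete, output the uniform distribution.
\end{algorithm}

\subsection{Analysis}

\begin{theorem}
For every fixed $0<\eta<1$ there is $m_0$ such that the following holds for all $m\geqslant m_0$, all $p\in\Omega_m$ and all $\delta\in[\eta,1]$. The output of Algorithm~\ref{alg}, truncated to $\lfloor m(\rho(\delta)+\eta)\rfloor$ bits, decodes to a distribution $q$ with $\TV(p,q)\leqslant\delta$. Encoding and decoding are deterministic and use $O_\eta(m)$ arithmetic operations, floor operations and table look-ups. The size of the tables depends only on $\eta$.
\end{theorem}
\begin{proof}
Choose $j$ with $\delta-3\theta\leqslant\delta_j\leqslant\delta-2\theta$. Step~2 takes $g(1+1/\theta)\leqslant\theta gk$ bits. Stage $j$ is therefore complete after at most
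\[
gk(\rho(\delta_j)+2\theta)\leqslant(m+k)(\rho(\delta)+5\eta/6)
\]
bits. Since $\rho(\delta)\leqslant\rho(\eta)$, this is within the stated budget for large $m$, uniformly in $\delta$. The decoder uses stage $j$ or a later one, so
\[
\TV(p,q)\leqslant\TV(w,\hat w)+\delta_j+\theta\leqslant\delta_j+2\theta\leqslant\delta.
\]
Merging the padding letters does not increase the distance. Each block requires a number of operations that depends only on $\eta$.
\end{proof}

\section{COMPARISON WITH OTHER TECHNIQUES}

\subsection{Type lattice and volume bounds}

The type lattice with denominator $\ell\geqslant m/2$ has $\binom{\ell+m-1}{m-1}$ points and worst-case total variation error $\lfloor m/2\rfloor\lceil m/2\rceil/(m\ell)$~\cite{Reznik}. For fixed $\delta\leqslant1/2$ and $m\to\infty$, its rate per letter is thus
\[
(1+c)\log_2(1+c)-c\log_2c,\qquad c=1/(4\delta).
\]
The table compares this with \eqref{eq:old} and \eqref{eq:rho}, in bits per letter. A negative lower bound is shown as zero.

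\begin{center}
\begin{tabular}{c|cccc}
$\delta$ & volume bound & optimum $\rho(\delta)$ & Rogers--Zong bound & type lattice\\ \hline
$0.5$ & $0$ & $0.170$ & $0.900$ & $1.377$\\
$0.25$ & $0$ & $0.644$ & $1.388$ & $2.000$\\
$0.1$ & $1.322$ & $1.597$ & $2.220$ & $3.021$\\
$0.01$ & $4.644$ & $4.673$ & $4.932$ & $6.115$
\end{tabular}
\end{center}

At $\delta=1/2$ the type lattice uses about eight times the optimal rate. As $\delta\to0$ its loss tends to $\log_2e$ bits per letter, or a factor $e$ in distance.

\subsection{Tree-based quantizers}

A quantizer that transmits a code tree~\cite{Gagie,Reznik} reproduces each probability as a power of $1/2$. Its worst-case total variation error is at least $1/4$, as any input with $p_1=3/4$ shows. The Gilbert--Moore tree takes about $2$ bits per letter. At that rate the optimal error tends to $\delta^*(2)=(2-\sqrt3)^2\approx0.072$.

\section{CONCLUSIONS}

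The worst-case cost of describing a distribution on $m$ letters in total variation is $(m-1)\log_2\frac{(1+\delta)^2}{4\delta}$ bits, up to $O(\log m)$, at every accuracy. For fixed $\eta$ and large $m$, a single linear-time embedded code comes within $\eta$ bits per letter of this curve for all $\delta\geqslant\eta$. Its tables are obtained by a probabilistic argument and are very large, so a practical construction remains to be found. We have not determined the coefficient of the logarithmic term, or the corresponding curves for the $L_2$ and $L_\infty$ norms.

\end{document}
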